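# Two Noise Terms Break Square-Root Regret in Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. state a regret bound of order $\sqrt{T\gamma_T}$, up to confidence-width factors, for causal Bayesian optimization with decomposable mechanisms $X=f_0(a)+f_1(a)\psi(U)$. They conjecture that more general mechanisms are not much harder. We show that one more product term destroys this rate. Our model has two nodes, actions in $[0,1]^p$, unknown functions of bounded squared exponential RKHS norm, bounded noise, and a known Lipschitz reward. With one term, regret $\tilde O(\sqrt T)$ is attainable. With two terms and $p\ge5$, the minimax regret lies between $cT^{1-2/p}$ and $\tilde O(T^{1-2/(p+2)})$, although $\gamma_T$ is polylogarithmic. For mechanisms that apply an analytic link to $q$ unknown functions, $3\le q<p$, it is $\tilde\Theta(T^{1-2/(p+q-1)})$. The lower bounds hold even when the exogenous distribution is given to the learner, and the upper bounds do not require it.

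## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a kernel model to past evaluations. Its regret is usually bounded through the maximum information gain $\gamma_T$ of the kernel [2]. Causal Bayesian optimization (CBO) also uses a causal graph and observations of intermediate variables [3, 4], and most of its guarantees assume additive noise. Ren, Wang, Chen and Qian [1] relax this to a *decomposable generation mechanism* (DGM), in which the parents control the location and scale of an arbitrary noise variable. Their method, EXCBO, recovers this variable and learns its distribution. In the remarks on their regret bound, they conjecture that the convergence rate changes little outside the decomposable and monotone classes.

### 1.1 Approach and Contributions

We test this conjecture on the smallest extension of a DGM,
$$X=f_0(a)+f_1(a)\psi_1(U)+f_2(a)\psi_2(U).$$
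The action can now rotate the noise vector $(\psi_1(U),\psi_2(U))$ as well as shift and scale it. We construct noise whose projections look alike in almost every direction. Most interventions then reveal almost nothing about the rotation, however smoothly it depends on the action.

Our contributions concern a two-node model with the squared exponential (SE) kernel on $[0,1]^p$ and a known Lipschitz reward:

- We prove that two terms force regret $cT^{1-2/p}$ for $p\ge5$, even with a known exogenous distribution. Hence no bound $T^{1-\delta}\,\mathrm{poly}(\gamma_T)$ with a fixed $\delta>0$ holds in all dimensions. This refutes the conjecture of [1] in the minimax sense, for every algorithm.
- We determine the minimax exponent for mechanisms with $q\ge3$ unknown indices and an analytic link. For $q<p$, each index adds one half to the effective dimension. We also determine the exponent for unrestricted smooth mechanisms. In both cases, knowing the exogenous distribution gains at most logarithmic factors in the worst case.
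- We bound the exponent for every number $k\ge2$ of terms. It is exact for $k>p$, and a gap remains for $k\le p$.

Section 2 covers background and earlier work, and Section 3 defines the problem. Section 4 gives the lower bounds, Section 5 the algorithm, and Section 6 the resulting rates. Section 7 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Structural Causal Model and Intervention

A structural causal model generates each variable from its parents and an unobserved exogenous variable. A soft intervention supplies an action as a further input to the mechanism. In each round, the learner chooses an action and observes all endogenous variables.

### 2.2 Kernel and Function Network Optimization

Let $\mathcal A=[0,1]^p$ and $K(a,a')=e^{-|a-a'|^2/2}$. This kernel has $\gamma_T=O((\log T)^{p+1})$ [2]. Its RKHS consists of the functions $f(a)=e^{-|a|^2/2}h(a)$, with $h$ entire and real on $\mathbb R^p$, for which
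$$\|f\|^2=\pi^{-p}\int_{\mathbb C^p}|h(z)|^2e^{-|z|^2}\,dz \tag{1}$$
is finite [19]. We write $\mathcal B$ for its unit ball. Cauchy–Schwarz on the power series gives $|h(z)|\le\|f\|e^{|z|^2/2}$. So each $f\in\mathcal B$ has an entire extension with $|f(z)|\le e^{|\operatorname{Im}z|^2}$.

Function network BO exploits observed intermediate outputs [8]. Li and Scarlett [9] give upper and lower bounds for noise-free cascades. For ordinary kernel bandits, Ma and Scarlett [10] give a general lower bound of order $\sqrt{T\gamma_T}$ up to logarithms. Our bounds exceed that order polynomially.

### 2.3 Causal Bayesian Optimization

Sussex et al. [4] prove an information-gain bound for additive noise with a known distribution. Yan et al. [5] give eluder-dimension upper bounds and minimax lower bounds for additive-noise causal bandits. Zhang and Lu [6] bound Bayesian regret under additive Gaussian noise and unknown kernels. See [7] for a survey.

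For DGMs on a fixed graph, [1] states the bound $O(L_T\sqrt{T\gamma_T})$, where $L_T$ is polynomial in the confidence width and Lipschitz constants. With the usual widths, this is $\tilde O(\sqrt T)$ for the SE kernel. We do not use that theorem. Multidimensional noise is known to prevent counterfactual identification [11], but maximizing an expected reward does not require counterfactuals. We know of no earlier CBO regret lower bound driven by non-additive noise.

## 3 Problem Statement

### 3.1 Assumptions

We study the model
$$X=f(a,U),\qquad Y=r(X),\qquad a\in\mathcal A .$$
The real variable $U$ is drawn afresh in each round, and $f$ is continuous with $|f|\le1$. The reward mechanism $r$ is known and 1-Lipschitz, with $r(0)=0$. It need not belong to an SE space, and our lower bounds use this freedom. Adding independent centered noise to $Y$ changes nothing, since $X$ is observed.

Let $V(a)=\mathbb E\,r(f(a,U))$ and $R_T=\sum_{t\le T}(\max V-V(a_t))$, where $T\ge2$ is known. The minimax regret of a class $\mathfrak M$ is
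$$R_T^*(\mathfrak M)=\sup_r\ \inf_{\text{algorithms}}\ \sup_{f\in\mathfrak M,\ \mathrm{law}(U)}\mathbb E R_T .$$
Constants $c,C$ depend only on $p$ and the class. The notation $\tilde O,\tilde\Theta$ also hides powers of $\log T$.

### 3.2 Decomposable Generation Mechanisms with Several Terms

**Definition 3.1** ($k$-DGM). The class $\mathfrak D_k$ consists of the mechanisms
$$f(a,u)=f_0(a)+\langle F(a),\psi(u)\rangle ,\qquad F=(f_1,\dots,f_k).$$
Here $\psi:\mathbb R\to\mathbb R^k$ is continuous, $|\psi|\le1$, $F$ never vanishes, and $\|f_0\|+(\sum_{j\ge1}\|f_j\|^2)^{1/2}\le1$.

The case $k=1$ is the DGM of [1], with bounded noise and SE coefficients.

**Definition 3.2** (Index and smooth mechanisms). The class $\mathfrak I_q$ consists of the mechanisms $f(a,u)=g(\Phi(a),u)$ with $\Phi_1,\dots,\Phi_q\in\mathcal B$, where each $g(\cdot,u)$ is entire and $|g(z,u)|\le e^{|z|^2}$. The class $\mathfrak S$ consists of all mechanisms with $f(\cdot,u)\in\mathcal B$ for every $u$.

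We have $\mathfrak D_k\subset\mathfrak I_{k+1}\cap\mathfrak S$. Our rates are expressed through the effective dimension $\kappa$ and the exponent $\alpha$:
$$\kappa(q)=\begin{cases}(p+q-1)/2,&q<p,\\ p,&q\ge p,\end{cases}\qquad \alpha(q)=\max\Big\{\frac12,\ 1-\frac1{\kappa(q)}\Big\}.$$

## 4 Hidden Exogenous Directions

### 4.1 An Exogenous Distribution for One Node

For $k\ge2$, fix a smooth radial probability density $\mu_0$ on $\mathbb R^k$ that is positive exactly on $\{|w|<1/2\}$. Let $\nu$ be its one-dimensional marginal. For $\Lambda\ge1$ and $0<\eta\le1$, set
$$b(x)=x\cos(\Lambda\log|x|),\qquad \mu(w)=\mu_0(w)\big(1+\eta\, b(w_1)\big), \tag{2}$$
with $b(0)=0$. Since $b$ is odd and $|b(x)|\le|x|$, the function $\mu$ is a probability density. For a unit vector $v$, write $\omega(v)=(1-v_1^2)^{1/2}$.

**Lemma 4.1.** *If $W\sim\mu$, then $\langle v,W\rangle$ has density $\nu+\eta\delta_v$. Here $|\delta_v|\le\nu/2$, $\delta_{e_1}=b\nu$, and $\|\delta_v\|_1\le C_n(\Lambda\omega(v))^{-n}$ for every $n\ge1$.*

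Hiding an oscillation in one direction is an idea from statistical query lower bounds and continuous LWE [12, 13]. Flat link functions are also known to make bandits hard [14]. Here the mechanism is linear in its unknown coefficients, and the flatness arises from averaging over the unobserved noise.

### 4.2 Lower Bounds

**Theorem 4.2.** *Let $k\ge2$ and $q\ge1$.*

*(a) For each $T$, there are a reward $r$, a density for $U$, and a smooth map $\psi$ with $|\psi'|\le1$ such that the following holds. Every algorithm, even one given these objects, has $\mathbb ER_T\ge cT^{\alpha(k-1)}$ on some $k$-DGM with this $\psi$ and $f_0=0$.*

*(b) Part (a) holds with the bound $cT^{1-2/\kappa(k-1)}$ for the fixed reward $r(x)=\max(-\tau,\min(x,\tau))$, where $\tau>0$ depends only on $p$ and $k$.*

*(c) We have $R_T^*(\mathfrak I_q)\ge cT^{\alpha(q)}$, even if the link $g$ and the law of $U$ are given.*

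For $k=2$, the construction before the reduction to scalar noise is
$$X=c_0e^{-|a|^2/2}\Big(W_1\cos(\lambda|a-\theta|^2)+W_2\sin(\lambda|a-\theta|^2)\Big),$$
with $\theta$ unknown. The oscillation is visible only within distance about $\Lambda^{-1/2}$ of $\theta$. Finding it takes about $\Lambda^{p/2}$ rounds, and missing it costs about $1/\Lambda$ per round. Elsewhere, the observations are nearly those of a fixed one-term DGM.

**Remark 4.3.** The hard mechanisms in (a) and (b) are smooth and Lipschitz in $(a,u)$, uniformly in $T$. They lie in the unit ball of the joint kernel $K(a,a')\langle\psi(u),\psi(u')\rangle$. Its Gram matrices are sums of $k$ matrices $DGD$, where $G$ is a Gram matrix of $K$ and $D$ is diagonal with $\|D\|\le1$. By subadditivity of $A\mapsto\log\det(I+A)$, its information gain is at most $k\gamma_T$. Thus including the exogenous input in the kernel does not restore an information-gain bound.

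## 5 CBO without Exogenous Recovery

### 5.1 Candidate Actions

A *$d$-slice* of $\mathcal A$ is a set obtained by fixing $p-d$ coordinates. A small family of slices, chosen in advance, nearly attains every value of every smooth index map.

**Lemma 5.1.** *Let $q<p$ and let $N$ be a power of two. There is a union $S$ of at most $CN^{p-q+1}\log(2N)$ slices of dimension $q-1$ with the following property. Suppose $\Phi:\mathcal A\to\mathbb R^q$ is $C^2$ with first and second derivatives bounded by $L$. Then every $a^*\in\mathcal A$ has a point $a\in S$ with $|\Phi(a)-\Phi(a^*)|\le C_LN^{-2}$.*

The proof shows that a level set either reaches a coarse grid or contains a nearly critical point. This dichotomy is in the spirit of quantitative Sard theory [20].

### 5.2 Statistical Model

Let $J=\lceil\log_2T\rceil$. Jackson's theorem [22] gives polynomials $P_j$ of degree at most $2^j$ within $C2^{-j}$ of $r$ on $[-1,1]$. Put $r_0=P_0$, $r_j=P_j-P_{j-1}$ and $V_j(a)=\mathbb E\,r_j(f(a,U))$. Then
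$$\|r_j\|_\infty\le C2^{-j},\qquad \Big|V-\sum_{j=0}^JV_j\Big|\le C/T. \tag{3}$$
Appendix C shows that $V_j$ is close to a polynomial of degree at most $m2^j$, where $m=O(\log T)$. Higher levels therefore have more parameters but less noise. This combines multilevel Monte Carlo [15] with the polynomial approximation used in moment methods [16].

For a finite set $\mathcal C$ of actions, let $D_j$ be the dimension of the space of these polynomials restricted to $\mathcal C$. The Kiefer–Wolfowitz theorem [18] gives a distribution $\pi_j$ on $\mathcal C$ such that the $L^2(\pi_j)$ inner product is nondegenerate on this space, and its reproducing kernel satisfies $H_j(a,a)\le D_j$ on $\mathcal C$. From $n$ independent actions $a_t\sim\pi_j$ and their observations $x_t$, define
$$\widehat V_j(a)=\frac1n\sum_{t=1}^nH_j(a,a_t)\,r_j(x_t) \tag{4}$$
if $D_j\le n$, and $\widehat V_j=0$ otherwise.

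### 5.3 Algorithm

We use these estimates in phased elimination, as in [17].

**Algorithm 1.** The input is a union $S$ of $M$ slices of dimension $d$. Put $\bar d=\max(d,2)$ and $e(n)=C(\log T)^3(M/n)^{1/\bar d}$. Let $\mathcal C$ be a grid of mesh $1/T$ on these slices. For $n=1,2,4,\dots$, until $T$ rounds have been used:

1. For each $j=0,\dots,J$, play $n$ actions drawn from $\pi_j$ and compute (4).
2. Set $\widehat V=\sum_j\widehat V_j$.
3. Remove from $\mathcal C$ every $a$ with $\widehat V(a)<\max_{\mathcal C}\widehat V-2e(n)$.

## 6 Regret Analysis

**Theorem 6.1.** *With the mechanism and the exogenous distribution both unknown:*

*(a) $R_T^*(\mathfrak I_q)=\tilde O(T^{\alpha(q)})$ for $q\ge3$;*

*(b) $R_T^*(\mathfrak S)=\tilde O(T^{\alpha(p)})$;*

*(c) $R_T^*(\mathfrak D_1)=\tilde O(\sqrt T)$.*

Part (c) only confirms the rate of [1] in our setting, so that the comparison is self-contained. Theorems 4.2 and 6.1 and the inclusions of Section 3 give the following exponents of $T$, up to logarithmic factors.

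| Class | Lower bound | Upper bound |
|---|---|---|
| $\mathfrak D_2$, $p\ge5$ | $1-2/p$ | $1-2/(p+2)$ |
| $\mathfrak D_k$, $k\ge2$ | $\alpha(k-1)$ | $\alpha(k+1)$ |
| $\mathfrak I_q$, $3\le q<p$ | $1-2/(p+q-1)$ | $1-2/(p+q-1)$ |
| $\mathfrak S$, or $\mathfrak D_k$ with $k>p$ | $\max\{1/2,1-1/p\}$ | $\max\{1/2,1-1/p\}$ |

In particular, the square-root rate extends to all of $\mathfrak S$ exactly when $p\le2$. For any $\delta>0$ and $p>\max\{4,2/\delta\}$, no algorithm has regret $O(T^{1-\delta}\gamma_T^{C})$ on $\mathfrak D_2$, whatever the constant $C$.

## 7 Conclusions

Among the decomposable classes, one term is the most for which a square-root information-gain bound holds in every dimension. With two terms, the minimax exponent tends to one as the dimension grows, and perfect knowledge of the exogenous distribution does not prevent this.

We have not determined the exponent of $\mathfrak D_k$ for $2\le k\le p$, or of $\mathfrak I_1$ and $\mathfrak I_2$, apart from low-dimensional cases. For $\mathfrak D_k$, the gap arises because the upper bound counts location and scale as hidden indices and the lower bound does not. The upper bounds are proved only for two nodes and a known reward. The lower bounds are minimax statements whose noise depends on $T$.

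## A Proofs of the Lower Bounds

### A.1 Proof of Lemma 4.1

Define
$$B_n(x)=\operatorname{sgn}(x)^{n+1}\operatorname{Re}\frac{|x|^{n+1+i\Lambda}}{(2+i\Lambda)\cdots(n+1+i\Lambda)} .$$
Then $B_0=b$, $B_n'=B_{n-1}$, and $|B_n|\le\Lambda^{-n}$ on $[-1,1]$.

Choose orthonormal coordinates $(x,y,z)$ with $x=\langle v,w\rangle$ and $w_1=v_1x+\omega(v)y$. Since $\mu_0$ is radial, the density of $\langle v,W\rangle$ is $\nu+\eta\delta_v$, where
$$\delta_v(x)=\iint\mu_0(x,y,z)\,b\big(v_1x+\omega(v)y\big)\,dy\,dz .$$
The first two claims follow, because $|b(w_1)|\le1/2$ on the support of $\mu_0$. Integrating by parts $n$ times in $y$ gives $\|\delta_v\|_1\le(\Lambda\omega(v))^{-n}\|\partial_y^n\mu_0\|_1$. ∎

### A.2 Proof of Theorem 4.2

Unused terms or indices can be set to zero. We may therefore assume $q\le p$ and $k=q+1$. Write $\kappa=\kappa(q)$. We first use a vector $W\sim\mu$ as the noise, and make it scalar in Step 5.

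**Step 1: the mechanisms.** For $\theta\in\mathcal A$, put
$$\phi_\theta(a)=\Big(a_1-\theta_1,\ \dots,\ a_{q-1}-\theta_{q-1},\ \sum_{i=q}^p(a_i-\theta_i)^2\Big)$$
if $q<p$, and $\phi_\theta(a)=a-\theta$ if $q=p$. For every $a$ and $t>0$,
$$\operatorname{vol}\{\theta:|\phi_\theta(a)|_\infty\le t\}\le Ct^{\kappa}. \tag{5}$$

Define spherical coordinates by $v^{(0)}=1$ and $v^{(j)}=(v^{(j-1)}\cos z_j,\ \sin z_j)$, and put $v(z)=v^{(q)}$. For real $z$, this is a unit vector with $v_1=\prod_j\cos z_j$. If $\sum_j|z_j|\le1/8$, then
$$v_1\ge1/2,\qquad \omega(v(z))\ge|z|_\infty/2. \tag{6}$$
For complex $z$, the identity $|\cos z_j|^2+|\sin z_j|^2=\cosh(2\operatorname{Im}z_j)$ and induction give $|v(z)|^2\le\prod_j\cosh(2\operatorname{Im}z_j)$. Hence $|v(z)|\le\min\{e^{\sum_j|z_j|},e^{|z|^2}\}$.

Let $\lambda=1/(8p)$, and let $c_0\le\lambda$ be a small positive constant. We consider models
$$X=\rho(a)\langle v_\theta(a),W\rangle$$
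of two kinds.

- For (a) and (b), take $\rho(a)=c_0e^{-|a|^2/2}$ and $v_\theta=v(\lambda\phi_\theta)$. On $\mathbb C^p$ we have $\sum_j|\phi_{\theta,j}(z)|\le2|z|^2+3p$, so $|v_\theta(z)|^2\le Ce^{|z|^2/2}$. By (1), $F=\rho v_\theta$ meets the norm constraint of Definition 3.1 when $c_0$ is small.
- For (c), take $\rho=1$ and $v_\theta=v(\Phi_\theta)$, where $\Phi_\theta(a)=c_0e^{-|a|^2/2}\phi_\theta(a)$. By (1), its coordinates lie in $\mathcal B$ when $c_0$ is small. The link $g(z,w)=\langle v(z),w\rangle$ meets the growth condition for $|w|\le1$.

In both cases, $v_\theta(\theta)=e_1$ and (6) applies. By (5),
$$\operatorname{vol}\{\theta:\omega(v_\theta(a))\le t\}\le Ct^\kappa. \tag{7}$$

**Step 2: one observation.** Put $\Delta_\theta(a)=\|\delta_{v_\theta(a)}\|_1\le1$. Apply Lemma 4.1 with $n>\kappa$, and sum (7) over dyadic ranges of $\Lambda\omega$. This gives
$$\sup_a\int_{\mathcal A}\Delta_\theta(a)\,d\theta\le C\sum_{i\ge0}2^{-in}(2^i/\Lambda)^\kappa\le C\Lambda^{-\kappa}. \tag{8}$$
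Since $|\delta_v|\le\nu/2$,
$$\mathrm{KL}(\nu\,\|\,\nu+\eta\delta_v)\le\int\frac{\eta^2\delta_v^2}{\nu+\eta\delta_v}\le\eta^2\|\delta_v\|_1. \tag{9}$$
Our rewards will be odd and bounded by one on $[-1,1]$. As $\nu$ is even,
$$|V_\theta(a)|\le\eta\Delta_\theta(a),\qquad V_\theta(\theta)=\eta I(\rho(\theta)),\qquad I(\rho):=\int r(\rho x)b(x)\nu(x)\,dx. \tag{10}$$

**Step 3: the value of the hidden action.** For (a) and (c), take $r=b/(2\Lambda)$, which is 1-Lipschitz. The product formula for cosines gives
$$I(\rho)=\frac{\rho}{4\Lambda}\int x^2\nu(x)\big[\cos(\Lambda\log\rho)+\cos(2\Lambda\log|x|+\Lambda\log\rho)\big]dx .$$
One integration by parts bounds the integral of the second summand by $C/\Lambda$. Therefore
$$I(\rho)=\frac{\rho\int x^2\nu}{4\Lambda}\cos(\Lambda\log\rho)+O(\Lambda^{-2}).$$

For (b), take $\tau=\frac14\min_{\mathcal A}\rho$, and write $x_0=\tau/\rho\in[c,1/4]$ and $h(x)=r(\rho x)\nu(x)$. The distributional derivative $h''$ consists of masses $\mp\rho\nu(x_0)$ at $\pm x_0$ and a density of uniformly bounded variation. Integrate by parts twice, and once more for the density. Since $B_2$ is odd,
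$$I(\rho)=-2\rho\nu(x_0)B_2(x_0)+O(\Lambda^{-3})=\frac{2\rho\nu(x_0)x_0^3}{\Lambda^2}\cos(\Lambda\log x_0)+O(\Lambda^{-3}).$$

Let $\Theta$ be the set of $\theta$ for which the displayed cosine, evaluated at $\rho(\theta)$, is at least $1/2$. In case (c), $\Theta=\mathcal A$. Otherwise, $\log\rho(\theta)$ has a density under uniform $\theta$. By the Riemann–Lebesgue lemma, $\Lambda\log\rho(\theta)$ becomes equidistributed modulo $2\pi$, so $\operatorname{vol}\Theta\to1/3$. Thus, for $\Lambda\ge\Lambda_0$,
$$\operatorname{vol}\Theta\ge1/4,\qquad V_\theta(\theta)\ge\eta G\quad(\theta\in\Theta).$$
Here $G=c/\Lambda$ in (a) and (c), and $G=c/\Lambda^2$ in (b).

**Step 4: change of measure.** Fix an algorithm and draw $\theta$ uniformly from $\Theta$. Let $\mathbb P_\theta$ be the law of the interaction. Let $\mathbb P_0$ be its law when instead $X=\rho(a)Z$ with $Z\sim\nu$. This reference law does not depend on $\theta$. The chain rule, (8) and (9) give
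$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le C\eta^2T\Lambda^{-\kappa}.$$
Suppose the right side is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is then at most $1/4$.

Call $a$ *useful* for $\theta$ if $\Delta_\theta(a)>G/2$. By (10), any other action has regret at least $\eta G/2$. Since $G\ge c\Lambda^{-2}$, Lemma 4.1 with $n=4$ shows that a useful action has $\omega(v_\theta(a))\le C\Lambda^{-1/2}$. By (7), after increasing $\Lambda_0$, each fixed action is useful with probability at most $1/4$.

The expected fraction of useful rounds is therefore at most $1/4$ under $\mathbb P_0$. It is at most $1/2$ under $\mathbb P_\theta$, averaged over $\theta$. So some $\theta$ has
$$\mathbb ER_T\ge\eta GT/4 .$$
Taking $\eta=1$ and $\Lambda=CT^{1/\kappa}$ gives $cT^{1-1/\kappa}$ in (a) and (c), and $cT^{1-2/\kappa}$ in (b). Taking $\Lambda=\Lambda_0$ and $\eta=cT^{-1/2}$ gives $c\sqrt T$.

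**Step 5: scalar noise.** Write $W=(W_1,W')$. Round each coordinate of $W'$ toward zero to a multiple of $\varepsilon$, and call the resulting vector $W^\varepsilon$.

When $v_1\ge1/2$, the variable $\langle v,W^\varepsilon\rangle$ is obtained from $\langle v,W\rangle$ by shifting $W_1$ by a function of $W'$ of size at most $2\varepsilon\sqrt k$. The density $\mu$ is $C\Lambda$-Lipschitz and compactly supported. So the law of an observation changes by at most $C\Lambda\varepsilon$ in total variation, uniformly in $a$ and $\theta$. The expected regret changes by at most $CT^2\Lambda\varepsilon$, which is below half our bound for small $\varepsilon$.

The vector $W^\varepsilon$ is supported on finitely many parallel segments inside the open unit ball, with a density along each. Choose a smooth curve $\psi$ in the ball, with $|\psi'|\le1$, that traverses each segment at unit speed. Then $W^\varepsilon$ has the law of $\psi(U)$ for a real variable $U$ with a density. Neither $\psi$ nor this density depends on $\theta$. ∎

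## B Proof of Lemma 5.1

Put $\epsilon=N^{-2}$. For dyadic $\sigma\in[1/N,1]$, let $S_\sigma$ consist of the points with $p-q$ coordinates in $\sigma\mathbb Z$ and one further coordinate in $(\epsilon/\sigma)\mathbb Z$. Note that $\sigma$ is a multiple of $\epsilon/\sigma$. The set $S_\sigma$ is a union of at most
$$C\sigma^{-(p-q)}\cdot\sigma/\epsilon\le CN^{p-q+1}$$
slices of dimension $q-1$. Take $S=\bigcup_\sigma S_\sigma$.

Let $Z=\{a\in\mathcal A:\Phi(a)=\Phi(a^*)\}$. We may assume that $L$ bounds the gradient and the Hessian operator norm of $\langle\xi,\Phi\rangle$ for all unit $\xi$. A *$\sigma$-face* is a closed face, of any dimension, of a cube in the grid of spacing $\sigma$. Call such a face $E$ *flat* if it meets $Z$ and some unit $\xi\in\mathbb R^q$ satisfies
$$|\nabla_E\langle\xi,\Phi\rangle|\le2L\sqrt p\,\sigma\quad\text{throughout }E .$$
Here $\nabla_E$ is the gradient along $E$.

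**Claim.** *A $\sigma$-face $E$ of dimension greater than $q$ that meets $Z$ only in its relative interior is flat, provided it meets $Z$.*

Let $a\in Z\cap E$ be farthest from the center $o$ of $E$. If the differential of $\Phi|_E$ at $a$ is not surjective, some unit $\xi$ has $\nabla_E\langle\xi,\Phi\rangle(a)=0$.

Otherwise, $Z\cap E$ is a manifold of positive dimension near $a$. The Lagrange condition gives $a-o=\nabla_E\langle\zeta,\Phi\rangle(a)$ for some $\zeta$. For a unit tangent vector $t$, the second-order condition gives
$$1\le\nabla^2\langle\zeta,\Phi\rangle(a)[t,t]\le L|\zeta| .$$
So $\xi=\zeta/|\zeta|$ has gradient at most $L|a-o|\le L\sqrt p\,\sigma$ at $a$. In either case, the gradient varies by at most $L\sqrt p\,\sigma$ over $E$. This proves the claim.

The whole cube is a flat 1-face. Let $\sigma\ge1/N$ be the smallest dyadic scale with a flat face $E$, and let $\xi$ be its unit vector.

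**Case $\sigma=1/N$.** The function $\langle\xi,\Phi\rangle$ varies by $O(\epsilon)$ on $E$. Choose $a'\in Z\cap E$. Consider the polytope of points $a\in E$ for which $d\Phi(a')(a-a')$ is parallel to $\xi$. It is nonempty and is cut out of $E$ by $q-1$ linear equations. A vertex $a$ therefore has at most $q-1$ coordinates outside $\sigma\mathbb Z$, so $a\in S_\sigma$. Taylor's theorem bounds the components of $\Phi(a)-\Phi(a')$ orthogonal to $\xi$ by $O(\epsilon)$.

**Case $\sigma>1/N$.** Among the $(\sigma/2)$-faces in $E$ that meet $Z$, take $E'$ of least dimension. Its relative boundary misses $Z$. By the claim and the minimality of $\sigma$, we have $\dim E'\le q$. Choose $a'\in Z\cap E'$. If $\dim E'<q$, then $a'\in S_{\sigma/2}$ and we are done.

If $\dim E'=q$, the differential of $\Phi|_{E'}$ at $a'$ is a square matrix whose transpose sends $\xi$ to a vector of norm $O(\sigma)$. Hence some unit vector $t$ parallel to $E'$ has $|d\Phi(a')t|=O(\sigma)$. Move from $a'$ in direction $t$ until a free coordinate of $E'$ first lies in $(2\epsilon/\sigma)\mathbb Z$. This path stays in $E'$, has length $O(\epsilon/\sigma)$, and ends in $S_{\sigma/2}$. Along it, $\Phi$ changes by
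$$O\big(\sigma\cdot\epsilon/\sigma+(\epsilon/\sigma)^2\big)=O(\epsilon).\qquad∎$$

## C Proof of Theorem 6.1

### C.1 Approximation and Elimination

In each class, $f(\cdot,u)$ is entire and bounded by a constant $C_0$ on $\{\max_i|z_i|\le2\}$. By Cauchy's estimates, $V$ is $C$-Lipschitz. Applying them to $t\mapsto f(ta,u)$ shows that the Taylor polynomial of total degree $m$ has error at most $C_02^{-m}$ on $\mathcal A$.

Divide this polynomial by $1+C_02^{-m}$ and take $m=O(\log T)$. We obtain a polynomial $\tilde f(\cdot,u)$ of degree at most $m$ with
$$|\tilde f|\le1,\qquad|f-\tilde f|\le T^{-3}\quad\text{on }\mathcal A. \tag{11}$$
Markov's inequality for polynomials [22] and (3) give $\|r_j'\|_\infty\le4^j\|r_j\|_\infty\le CT$. So $V_j$ is within $CT^{-2}$ of $\mathbb E\,r_j(\tilde f(\cdot,U))$, a polynomial of degree at most $m2^j$.

**Lemma C.1.** *Let $\mathcal C$ be finite and $e(n)=e_0n^{-1/\bar d}$ with $\bar d\ge2$. Suppose that, for each $n\le T$ and each nonempty subset of $\mathcal C$, a procedure plays between $n$ and $\ell n$ actions in that subset. Suppose it then estimates $V$ uniformly on the subset within $e(n)$, with probability at least $1-1/T$. Then phased elimination has expected regret at most $C(\ell Te(T)+\ell+\log T)$ relative to $\max_{\mathcal C}V$.*

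*Proof.* There are at most $1+\log_2T$ phases, so failures contribute $O(\log T)$. If no estimate fails, a best action always survives. Every survivor of phase $n$ then has gap at most $4e(n)$, so the next phase costs at most $8\ell ne(n)$. These costs sum geometrically, and the first phase costs at most $2\ell$. ∎

**Lemma C.2.** *If $M\le CT^2$, Algorithm 1 has expected regret $O\big((\log T)^4\,T(M/T)^{1/\bar d}\big)$ relative to $\max_SV$, for every mechanism in $\mathfrak I_q$ or $\mathfrak S$.*

*Proof.* The reproducing property gives $\mathbb E_{a'\sim\pi_j}H_j(a,a')^2\le D_j$ and $|H_j|\le D_j$.

Suppose $D_j\le n\le T$. The estimator (4) reproduces polynomials in expectation, so its bias is at most $C(1+\sqrt{D_j})T^{-2}\le C/T$. Each summand has variance at most $C4^{-j}D_j$ and magnitude at most $C2^{-j}D_j$. If instead $D_j>n$, the error is at most $C2^{-j}$.

The set $\mathcal C$ has size polynomial in $T$. Bernstein's inequality and a union bound therefore give, with probability at least $1-1/T$,
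$$|\widehat V_j(a)-V_j(a)|\le C(\log T)\,2^{-j}\min\{1,\sqrt{D_j/n}\}+C/T$$
for all $a$ and $j$.

Restricting polynomials to each slice shows that $D_j\le M(m2^j+1)^d\le M(2m2^j)^{\bar d}$. Also $\min\{1,\sqrt x\}\le x^{1/\bar d}$. Hence every level has error at most $C(\log T)^2(M/n)^{1/\bar d}$. Summing over $j$ and using (3) gives $|\widehat V-V|\le e(n)$.

Apply Lemma C.1 with $\ell=J+1$. Discretizing $S$ adds $O(1)$ to the regret. ∎

### C.2 The Three Classes

**Part (b), and part (a) for $q\ge p$.** Apply Lemma C.2 with $S=\mathcal A$, $M=1$ and $d=p$.

**Part (a) for $3\le q<p$.** Choose a power of two $N$ with $T^{1/(p+q-1)}\le N<2T^{1/(p+q-1)}$, and take $S$ from Lemma 5.1. Cauchy's estimates bound the derivatives of $\Phi$, and the Lipschitz constant of $g(\cdot,u)$ on $[-1,1]^q$. Therefore $\max_SV\ge\max_{\mathcal A}V-CN^{-2}$.

Here $\bar d=q-1$ and $M/T\le CN^{-2(q-1)}\log T$. By Lemma C.2, the total regret is
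$$\tilde O(TN^{-2})=\tilde O\big(T^{1-2/(p+q-1)}\big).$$

**Part (c).** The function $f_1$ has constant sign, which we may take to be positive. The quantile function of $X$ under action $a$ is then $Q_a(t)=f_0(a)+f_1(a)Q(t)$, where $Q$ is the quantile function of $\psi(U)$. For each $t$, the map $a\mapsto Q_a(t)$ lies in $\mathcal B$, so (11) applies to it.

Start with a grid of mesh $1/T$ on $\mathcal A$. In each phase, choose points $a^1,\dots,a^D$ of the active set that maximize the absolute evaluation determinant for a basis of the restricted polynomials of degree at most $m$, as in [21]. Here $D\le(m+1)^p$. By Cramer's rule, there are weights $|w_i(a)|\le1$ such that $P(a)=\sum_iw_i(a)P(a^i)$ for every such polynomial $P$ and every active $a$. Thus
$$\Big|Q_a(t)-\sum_iw_i(a)Q_{a^i}(t)\Big|\le(D+1)T^{-3}.$$

Play each $a^i$ exactly $n$ times, and let $\widehat Q_i$ be its empirical quantile function. The $L^1$ distance between quantile functions equals that between distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\|\widehat Q_i-Q_{a^i}\|_1\le C\sqrt{\log T/n}$ for all $i$, with probability at least $1-1/T$.

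Extend $r$ to a 1-Lipschitz function on $\mathbb R$ and set
$$\widehat V(a)=\int_0^1r\Big(\sum_iw_i(a)\widehat Q_i(t)\Big)dt .$$
Its error is at most $C(m+1)^p\sqrt{\log T/n}$. Lemma C.1 with $\bar d=2$ and $\ell=(m+1)^p$ gives regret $\tilde O(\sqrt T)$. ∎
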